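# Linear Bandits When Most Actions Are Misspecified: Sharp Thresholds and Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Is a linear model of any use to a bandit learner if it is wrong about most of the actions? Existing guarantees under uniform or gap-dependent misspecification require the model to be nearly correct on every action. We study action-dependent misspecification of arbitrary size. Each action follows the linear model independently with probability $\alpha$, an adversary sets the mean rewards of the others, and the learner competes with the best action that follows the model.

We show that this problem is learnable for every $\alpha>0$, with regret polynomial in the dimension $d$ and independent of the number of actions. With noiseless rewards, the minimax regret is $\widetilde\Theta(d^{\lfloor1/\alpha\rfloor})$, and a polynomial-time algorithm attains it. With noisy rewards, the usual rate $\widetilde O(d\sqrt T)$ is attainable if and only if $\alpha>1/2$. For smaller $\alpha$ the minimax regret is $d^{\Theta(1/\alpha)}\sqrt T$. The proofs use an ellipsoid method on polynomials of the unknown parameter and a noise-tolerant form of the polynomial method.

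## 1 Introduction

Features that describe some actions well often fail completely on others. The embedding of a product, for example, may miss a defect that determines its rating. Such errors are large, they affect a constant fraction of the actions, and they persist when an action is played again.

The theory of robust linear bandits does not cover this situation. A uniform error $\varepsilon$ costs about $\sqrt d\,\varepsilon T$ regret (Lattimore et al., 2020). Corruption-robust algorithms need the total error over time to be sublinear (He et al., 2022). Liu et al. (2024) identify action-dependent misspecification as the harder question. They answer it for errors proportional to the suboptimality gap, obtaining $\widetilde O(d\sqrt T)$ regret when the ratio is $O(1/\sqrt d)$. That condition still has to hold for every action.

We ask how many actions the model must get right. If the well-modeled actions are placed at random, any constant fraction $\alpha$ is enough. The cost is governed by the integer $k=\lfloor1/\alpha\rfloor$, so it jumps at $\alpha=1/2,1/3,1/4,\dots$ Our contributions are as follows.

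1. In Section 4, we reduce regret minimization to a search problem. The reduction also allows gap-dependent misspecification on the well-modeled actions.
2. In Section 5, we show that the noiseless minimax regret is $\widetilde\Theta(d^k)$ for every $\alpha$. The algorithm runs in polynomial time and needs no geometric assumption on the action set.
3. In Section 6.1, we obtain $\widetilde O(d\sqrt T)$ regret in polynomial time for noisy rewards and $\alpha>1/2$. Up to logarithms, the gap-dependent guarantee of Liu et al. (2024) therefore survives when a random 49% of the actions are arbitrary.
4. In Section 6.2, we obtain $d^{O(1/\alpha)}\sqrt T$ regret for every $\alpha$ and prove a lower bound of order $d^{(k+1)/2}\sqrt T$.

Item 4 determines the exponent only up to a constant factor, and its algorithm is not efficient. Section 2 gives the setting and Section 3 compares it with other models. Related work and the origins of our techniques are discussed in Appendix A.

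## 2 Problem Setting and Preliminaries

The learner is given a finite action set $\mathcal A\subset\mathbb R^d$, a horizon $T$, and $\alpha\in(0,1]$. The environment fixes $\theta^\star\in\mathbb R^d$ and an arbitrary function $g:\mathcal A\to[-1,1]$. Each action is then independently labeled *clean* with probability $\alpha$, and is otherwise an *outlier*. The mean reward is

$$
f(a)=\begin{cases}a^\top\theta^\star&\text{if $a$ is clean},\\ g(a)&\text{otherwise}.\end{cases}
$$

The labels, $\theta^\star$ and $g$ are hidden. As in Liu et al. (2024), $\|a\|_2\le1$, $\|\theta^\star\|_2\le\sqrt d$ and $|a^\top\theta^\star|\le1$.

In round $t$, the learner plays $a_t$ and observes $f(a_t)+\zeta_t$. The noises $\zeta_t$ are 1-sub-Gaussian and independent of each other and of the labels. The problem is *noiseless* if $\zeta_t=0$. Let $f^\star$ be the largest mean reward of a clean action, or $-1$ if there is none. The regret is

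$$
\mathrm{Reg}_T=\sum_{t=1}^T\big(f^\star-f(a_t)\big)_+ .
$$

The benchmark must exclude outliers, since any untried outlier could hide a high reward (see Ghosh et al., 2017). The positive part gives the learner no credit for finding such an outlier.

**Gap-dependent misspecification.** Suppose that clean actions instead have mean $a^\top\theta^\star+\epsilon(a)\in[-1,1]$, with $\epsilon$ fixed in advance. A guarantee *tolerates misspecification $\rho_0$* if, with the stated probability, its bound holds whenever

$$
|\epsilon(a)|\le\rho_0\big(f^\star-f(a)\big)\quad\text{for all clean }a. \tag{1}
$$

**Fresh actions.** An action is *fresh* if it has not been played. Given the history and the labels of the played actions, a fresh action is clean with probability $\alpha$. Our upper bounds only need this probability to be at least $\alpha$.

**Notation.** Throughout, $k=\lfloor1/\alpha\rfloor$ and $\gamma=(k+1)\alpha-1\in(0,\alpha]$. Asymptotic notation hides factors that depend only on $\alpha$, and $\widetilde O$ also hides powers of $\log(dT/\delta)$. Polynomial time means $\mathrm{poly}(|\mathcal A|,d^k,T)$ arithmetic operations, where finding the roots of a univariate polynomial of degree $O(k)$ counts as one operation.

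## 3 Two Modeling Choices: Who Places the Outliers, and for How Long

**Who places them.** Liu et al. (2024) distinguish a strong adversary, who sees the chosen action, from a weak one, who does not. Outliers admit a similar distinction. Our adversary chooses their rewards but not their positions. Without this restriction, the features can be useless.

**Proposition 1.** *Suppose the adversary chooses the labels. For every multiple $K$ of $d$, there is a set of $K$ actions on which every algorithm has worst-case expected regret $\Omega(\min\{T,K\})$, even without noise and with at most $K/d$ outliers.*

**For how long.** If the labels were redrawn in every round, the outliers would be corruptions of total size $\Theta(T)$. Guarantees for that model have a term linear in $T$ when rewards are noisy (Chen et al., 2021). In our model the labels persist. The learner can average out the noise on one action and then ask whether its value is consistent with the others. This makes sublinear regret possible. Table 1 summarizes the results.

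*Table 1: Regret bounds, up to logarithms and factors depending on $\alpha$.*

| Rewards | Clean fraction | Upper bound | Polynomial time | Lower bound |
|---|---|---|---|---|
| Noiseless | any $\alpha$ | $d^k$ | yes | $d^k$ |
| Noisy | $\alpha>1/2$ | $d\sqrt T$ | yes | $d\sqrt T$ |
| Noisy | $\alpha\le1/2$ | $d^{O(k)}\sqrt T$ | no | $d^{(k+1)/2}\sqrt T$ |
| Noisy | $\alpha\le1/2$ | $d^{3/2}T^{1-1/(2k+2)}$ | yes | $d^{(k+1)/2}\sqrt T$ |

## 4 A Reduction from Regret to Search

Our algorithms repeatedly look for an action whose reward exceeds a threshold $\tau$. Actions far below $\tau$ are expensive to play, so they can only be measured coarsely. The next definition therefore asks for relative accuracy.

**Definition 2.** A *search procedure* receives $\Delta\in(0,1/2]$ and $\tau\in[-1,1-\Delta]$, and queries fresh actions one at a time. Each answer is either STOP, which ends the run, or a number $y\in[-1,\tau]$. A numerical answer is *inaccurate* if the queried action $a$ is clean and

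$$
|y-a^\top\theta^\star|>\rho(\tau+\Delta-y).
$$

A run *fails* if it ends with no STOP and no inaccurate answer, although some fresh action has $a^\top\theta^\star\ge\tau+\Delta$. For $\rho\le1/4$, an *$(n,\rho)$-search* makes at most $n$ queries and fails with probability at most $1/2$, given any prior history.

> **Algorithm 1: Threshold search.** Input: an $(n,\rho)$-search and $\Delta_0\in[1/T,1/2]$.
>
> Set $u=1$ and $\Delta=1/2$, and choose any incumbent action. Let $P=O(\log T)$ be the number of phases below, $J=\lceil\log_2(2P/\delta)\rceil$, and $\iota=\log(4T/\delta)$.
>
> While $\Delta\ge\Delta_0$, run the following phase with $\tau=u-2\Delta$.
> 1. Call MEASURE on every action played so far. Then run the search $J$ times, answering its queries with MEASURE. At the first STOP, make that action the incumbent and go to step 3.
> 2. If there was no STOP, set $u\leftarrow u-\Delta$.
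> 3. Set $\Delta\leftarrow3\Delta/4$.
>
> Play the incumbent in all remaining rounds.
>
> **MEASURE$(a)$.** For $s=1,1/2,1/4,\dots$, play $a$ for $\lceil8\iota/(\rho s)^2\rceil$ rounds and let $y$ be the average reward, clipped to $[-1,1]$. If $y\le\tau$ and $s\le\tau+\Delta-y$, return $y$. Otherwise, if $s\le\Delta$, return STOP.

In the noiseless case, MEASURE plays $a$ only if it is fresh. It returns STOP if $f(a)>\tau$, and $f(a)$ otherwise.

**Theorem 3.** *Suppose the input is an $(n,\rho)$-search for all $\Delta\ge\Delta_0$. With probability at least $1-\delta$, Algorithm 1 ensures*

$$
\mathrm{Reg}_T\le\widetilde O\Big(\frac{n}{\rho^2\Delta_0}\Big)+4T\Delta_0,
$$

*and it tolerates misspecification $\rho/5$. In the noiseless case, $\mathrm{Reg}_T\le\widetilde O(n)+4T\Delta_0$.*

## 5 Noiseless Rewards

When $\alpha\le1/2$, the adversary can imitate a different false parameter in each part of the action set. Exponentially many parameters may then explain the data equally well. We therefore aim for a list of $k$ candidate *values* for each action. Such a list is a polynomial equation of degree $k$ in $\theta^\star$, and these equations lie in a space of dimension $D=\binom{d+k}k$.

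**Lifting.** Let $\phi(\theta)\in\mathbb R^D$ list the monomials of degree at most $k$, and let $\nu(v)=(1,v,\dots,v^k)^\top$. Define $U_a\in\mathbb R^{D\times(k+1)}$ by $U_a^\top\phi(\theta)=\nu(a^\top\theta)$. We identify a univariate polynomial $p$ of degree at most $k$ with its coefficient vector.

The search maintains a positive definite matrix $A$. Put $q(\theta)=\phi(\theta)^\top A\phi(\theta)$ and $H_a=U_a^\top A^{-1}U_a$. By Cauchy–Schwarz,

$$
p(a^\top\theta)^2\le q(\theta)\,p^\top H_ap\quad\text{for all }p. \tag{2}
$$

Call $v\in[-1,1]$ *plausible* for $a$ if $p(v)^2\le9\,p^\top H_ap$ for all $p$. While $q(\theta^\star)\le9$, every true value $a^\top\theta^\star$ is plausible.

**The update.** A query concerns a subspace of dimension $k+1$, and its answer $y$ selects one direction in that subspace. We multiply $A$ by $1-\eta(1-\alpha)$ in that direction and by $1+\eta\alpha$ in the other $k$. With probability $\alpha$ the selected direction is the true one, so $q(\theta^\star)$ does not grow in expectation. Meanwhile, to first order, $\log\det A$ grows by

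$$
\eta\big(k\alpha-(1-\alpha)\big)=\eta\gamma .
$$

This is positive exactly when $\alpha>1/(k+1)$, which explains the thresholds. Once $H_a$ is nearly singular, we have a list for $a$. A second kind of update then removes the high entries of that list.

Set $\eta=\gamma/2$ and $\Gamma=(k+1)d^k$. Let $n=O(d^k\log(d/\Delta))$ be the least positive integer with

$$
n\gamma^2/4>D\log\big(1+81n^2\Gamma^2(12/\Delta)^{2k}\big), \tag{3}
$$

and put $\varepsilon=(\Delta/12)^k/(9\sqrt n)$.

> **Algorithm 2: Lifted ellipsoid search.** Start with $A=I/\Gamma$.
>
> While some fresh action $a$ has a plausible value $v_+\ge\tau+\Delta$, query it. Given a numerical answer $y$, write $H=H_a$ and update $A\leftarrow A+\eta U_aBU_a^\top$, with $B$ chosen as follows.
>
> **Reweight.** If $\lambda_{\min}(H)\ge\varepsilon^2$, take
> $$B=\alpha H^{-1}-\frac{H^{-1}\nu(y)\nu(y)^\top H^{-1}}{\nu(y)^\top H^{-1}\nu(y)}.$$
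>
> **Cut.** Otherwise, choose a unit vector $p$ with $p^\top Hp<\varepsilon^2$. Let $\psi$ be the monic polynomial whose roots, with multiplicity, are the complex roots $z$ of $p$ satisfying $|z|\le2$ and $\operatorname{Re}z\le\tau+\Delta/2$. Take $B=\psi\psi^\top/(\psi^\top H\psi)$.

**Theorem 4.** *For every $\alpha>0$, Algorithm 1 with Algorithm 2 runs in polynomial time. With probability at least $1-\delta$, its regret is $\widetilde O(d^k)$ for noiseless rewards and $\widetilde O(d^{3/2}T^{1-1/(2k+2)})$ for noisy rewards.*

The exponent $k$ cannot be improved.

**Theorem 5.** *For every $\alpha$ and $d\ge k$, there is an action set on which every algorithm has, for some noiseless instance,*

$$
\mathbb E[\mathrm{Reg}_T]\ge\frac{\alpha}{2k}\min\Big\{T,\Big\lfloor\frac12\binom dk\Big\rfloor\Big\}.
$$

## 6 Noisy Rewards

Algorithm 2 needs a relative accuracy $\rho$ that shrinks polynomially with $\Delta$. To get $\sqrt T$ regret from Theorem 3, we need $\rho$ to depend on $\Delta$ at most logarithmically.

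### 6.1 A Clean Majority

For $\alpha>1/2$ we have $k=1$, and the plausible values of an action form an interval. If the interval is wide, a coarse measurement is accurate enough for reweighting. If it is narrow and the answer lies far outside it, the action is an outlier and can be ignored. Appendix D adds this test to Algorithm 2.

**Theorem 6.** *For $\alpha>1/2$, a polynomial-time algorithm ensures $\mathrm{Reg}_T=\widetilde O(d\sqrt T)$ with probability at least $1-\delta$. It tolerates misspecification $\widetilde\Omega(1/\sqrt d)$.*

### 6.2 A Clean Minority

For $\alpha\le1/2$, one list can contain values at very different distances from the threshold. A polynomial that separates the nearby values magnifies the measurement error at the distant ones by a power of $1/\Delta$.

We avoid this loss by removing list values in groups, starting with the most distant. After each group, we round a low-rank matrix to an exact zero–one matrix, which erases the error made so far. The resulting rank inequality (Lemma 10) does not depend on the range of the values. Combined with multiplicative weights over a net of parameters, it gives the following.

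**Theorem 7.** *There is a universal constant $c$ such that, for every $\alpha>0$, some algorithm ensures $\mathrm{Reg}_T=\widetilde O(d^{c/\alpha}\sqrt T)$ with probability at least $1-\delta$. It tolerates misspecification $\Omega(d^{-c/\alpha})$.*

The adversary can in turn exploit the cost of measuring distant values. It can plant about $d^{k-1}$ false linear bandits that must be solved one at a time.

**Theorem 8.** *Fix $\alpha$, let $d$ be sufficiently large, and let $d^{3k+3}\le T\le e^{d/100}$. There is an action set on which every algorithm has, for some instance with standard Gaussian noise,*

$$
\mathbb E[\mathrm{Reg}_T]=\Omega\big(d^{(k+1)/2}\sqrt T\big).
$$

In particular, the lower bound is already $d^{3/2}\sqrt T$ at $\alpha=1/2$, so the condition in Theorem 6 is sharp.

## 7 Open Problems

For noisy rewards and $\alpha\le1/2$, we conjecture that the exponent $(k+1)/2$ is correct. Our constant $c$ is large and not optimized. It is also open whether $\sqrt T$ regret is attainable in polynomial time in this range.

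Our upper bounds use the fact that $g$ is chosen before the labels. It would be interesting to allow an adversary who sees all labels first, and to find the corresponding thresholds for linear MDPs.

# Appendices

## A Related Work

**Misspecified and corrupted bandits.** Lattimore et al. (2020) and Foster et al. (2020) treat errors bounded uniformly over the actions. Gap-dependent misspecification was introduced by Liu et al. (2023) and sharpened by Liu et al. (2024). Ghosh et al. (2017) allow large deviations and fall back on an unstructured bandit algorithm when they detect them. Zhu and Kveton (2022) model deviations as arm-specific random effects. He et al. (2022), Liu et al. (2024) and Di and Gu (2026) obtain nearly optimal bounds in terms of a corruption budget.

**Robust regression.** The closest result to ours is that of Diakonikolas et al. (2021b). They recover a linear function from independent noiseless samples when each label is correct with probability above $1/2$. Below $1/2$, Karmalkar et al. (2019) and Raghavendra and Yau (2020) output a short list of parameters. They allow corrupted inputs too, but need anti-concentration of the clean inputs. Diakonikolas et al. (2021a) prove statistical query lower bounds for that problem. Our upper bounds hold for all action sets, and our lower bounds are information-theoretic.

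**Techniques.** Encoding a list of values by a polynomial goes back to Ar et al. (1998) and is central to Vidal et al. (2005). Our reweighting step is an online relative of the estimator of Tyler (1987) and of the radial isotropy used by Hardt and Moitra (2013) and Diakonikolas et al. (2021b). Lemma 10 is a robust version of the polynomial argument of Frankl and Wilson (1981), and our lower bounds start from the extremal set system for that argument. Lemma 9 uses the principle that a small integer determinant vanishes, as in Bombieri and Pila (1989). Algorithm 3 builds on weighted majority (Littlestone and Warmuth, 1994).

## B Proof of Theorem 3

There are at most $T$ batches in MEASURE. With probability at least $1-\delta/2$, every completed batch satisfies $|y-f(a)|\le\rho s/2$. With probability at least $1-P2^{-J}\ge1-\delta/2$, no phase has $J$ failed runs. Assume both events. Assume also that a clean action exists, since otherwise the regret is zero, and that (1) holds with $\rho_0=\rho/5$.

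We show that at the start of every phase, and after the last one,

$$
f^\star\le u\qquad\text{and}\qquad f(\text{incumbent})\ge u-4\Delta. \tag{4}
$$

This holds initially. Since $u\le1$ and $u-4\Delta$ never decreases, we always have $\tau\in[-1,1-\Delta]$. Consider a phase that starts with (4), so that $f^\star\le\tau+2\Delta$.

**No answer is inaccurate.** Suppose MEASURE returns $y$, and let $G=\tau+\Delta-y\ge\max\{s,\Delta\}$. Then $|y-f(a)|\le\rho G/2$. Hence

$$
f(a)<\tau+\Delta,\qquad f^\star-f(a)\le G+\Delta+G/2\le5G/2 .
$$

If $a$ is clean, (1) gives $|y-a^\top\theta^\star|\le\rho G/2+(\rho/5)(5G/2)=\rho G$.

**The invariant is preserved.** If $a$ causes a STOP, then $y>\tau$ and $s\le\Delta$, so $f(a)\ge\tau-\Delta=u-3\Delta$. This gives (4) for the new $\Delta$.

Suppose there is no STOP. Every played action was measured in this phase, so it has $f(a)<\tau+\Delta$. Some run did not fail, so every fresh action has $a^\top\theta^\star<\tau+\Delta$. By (1), the best clean action satisfies $f(a)=a^\top\theta^\star$. Thus $f^\star<\tau+\Delta=u-\Delta$, and (4) again follows.

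**Regret.** A batch with $s<1$ is played only if $2s>\Delta$ and the previous batch had $y>\tau-2s$. Then $f(a)\ge\tau-3s$, so $f^\star-f(a)\le7s$. This bound is trivial for $s=1$. Summing over dyadic $s>\Delta/2$, one call costs $O(\iota/(\rho^2\Delta))$.

At most $nJP$ actions are ever measured, each at most once per phase. Their total cost is $O(nJP\iota/(\rho^2\Delta_0))$. By (4), the final incumbent costs at most $4\Delta_0$ per round. In the noiseless case the same proof gives (4), and each measured action costs at most $2$ in total. ∎

## C Proof of Theorem 4

We show that Algorithm 2 is an $(n,\rho)$-search with $\rho=\varepsilon/(2\sqrt{k^3n})$. Note that $\|\phi(\theta^\star)\|^2\le\sum_{j\le k}\|\theta^\star\|^{2j}\le\Gamma$. Also $\|U_a\|_F^2\le\Gamma$, because the coefficients of $(a^\top\theta)^j$ have $\ell_1$ norm $\|a\|_1^j\le d^{j/2}$.

### C.1 The cut polynomial

The polynomial $\psi$ is real, since conjugate roots are selected together. Its roots are at distance at least $\Delta/2$ from the plausible value $v_+$, so

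$$
\psi^\top H\psi\ge\psi(v_+)^2/9\ge(\Delta/2)^{2\deg\psi}/9 . \tag{5}
$$

Write $p=\psi\chi\omega$, where $\chi$ is monic and collects the remaining roots with $|z|\le2$. By Parseval's identity, $|p(w)|\ge1$ for some complex $w$ with $|w|=1$. At this point $|\psi(w)\chi(w)|\le3^{\deg\psi\chi}$. For $v\in[-1,1]$ and $|z|>2$ we have $|w-z|\le3|v-z|$, and so $|\omega(w)|\le3^{\deg\omega}|\omega(v)|$. Therefore $|\omega(v)|\ge3^{-k}$.

Let $v\le\tau+\Delta/4$ be plausible. Then $|p(v)|\le3\varepsilon$ and $|\chi(v)|\ge(\Delta/4)^{\deg\chi}$. Together with (5), this gives

$$
\frac{\psi(v)^2}{\psi^\top H\psi}\le81\varepsilon^2(12/\Delta)^{2k}=\frac1n . \tag{6}
$$

### C.2 The number of queries

An update multiplies $\det A$ by $\det(I+\eta BH)$. In a reweighting step, $BH$ has eigenvalue $\alpha$ with multiplicity $k$ and eigenvalue $\alpha-1$ once. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $k\alpha\le1$, we get

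$$
\log\det(I+\eta BH)\ge\eta\gamma-\eta^2\big(k\alpha^2+(1-\alpha)^2\big)\ge\eta\gamma-\eta^2=\gamma^2/4 .
$$

In a cut, the increase is $\log(1+\eta)\ge\gamma^2/4$. In both cases the eigenvalues of $I+\eta BH$ are positive, so $A$ stays positive definite.

We also have $B\preceq\varepsilon^{-2}I$. For reweighting, this follows from $B\preceq H^{-1}$. For a cut, it follows from (5) and $\|\psi\|\le3^k$. After $n$ updates we would therefore have $\lambda_{\max}(A)\le1/\Gamma+n\Gamma/\varepsilon^2$, and hence

$$
n\gamma^2/4\le D\log(1+n\Gamma^2/\varepsilon^2).
$$

This contradicts (3). So there are fewer than $n$ updates and at most $n$ queries.

### C.3 The failure probability

Let $X$ equal $q(\theta^\star)$ until a STOP or an inaccurate answer occurs, and $0$ from then on. Freeze $X$ when the run ends or when it first exceeds $9$. Initially $X\le1$. We claim that each query increases $X$ by at most $1/n$ in conditional expectation.

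We may assume $X=q(\theta^\star)\le9$, so that $v=a^\top\theta^\star$ is plausible. An update adds $\eta\,\nu(v)^\top B\nu(v)$ to $q(\theta^\star)$. Write $X'$ for the next value.

**Reweighting.** Let $Q=\|\nu(v)\|_{H^{-1}}^2$. By (2), $Q\le X$. If $a$ is an outlier, then

$$
X'\le X+\eta\alpha Q. \tag{7}
$$

In the $H^{-1}$ inner product, the projection of $\nu(v)$ on the line through $\nu(y)$ has squared length at least $Q-\|\nu(v)-\nu(y)\|_{H^{-1}}^2$. If $a$ is clean and the answer is accurate, then $|v-y|\le2\rho$, and

$$
\|\nu(v)-\nu(y)\|_{H^{-1}}^2\le k^3(2\rho)^2/\varepsilon^2=1/n .
$$

Hence, for a clean action,

$$
X'\le X-\eta(1-\alpha)Q+1/n. \tag{8}
$$

This also holds after a STOP or an inaccurate answer, since then $X'=0$. Averaging (7) and (8) with weights $1-\alpha$ and $\alpha$ proves the claim.

**Cut.** If $v\le\tau+\Delta/4$, then (6) gives $X'\le X+1/n$. Suppose $v>\tau+\Delta/4$. An accurate answer on a clean action would imply

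$$
v\le y+\rho(\tau+\Delta-y)\le\tau+\rho\Delta,
$$

which is impossible. So $X'=0$ if $a$ is clean. Otherwise $X'\le(1+\eta)X$ by (2). Since $\eta\le\alpha$, we have $(1-\alpha)(1+\eta)\le1$, and the claim follows.

The final value of $X$ thus has mean at most $2$, and it exceeds $9$ with probability at most $2/9$. Suppose that it does not, and that the run has no STOP or inaccurate answer. Then all true values are plausible at the end, so every fresh action has $a^\top\theta^\star<\tau+\Delta$. The failure probability is at most $2/9$.

### C.4 The regret

For noiseless rewards, apply Theorem 3 with $\Delta_0=1/T$. For noisy rewards, use the values of $n$ and $\rho$ at $\Delta_0$, which are valid for all larger $\Delta$. Since $\rho=\Omega(\Delta_0^k/n)$, the regret is

$$
\widetilde O\big(d^{3k}\Delta_0^{-(2k+1)}\big)+4T\Delta_0 .
$$

Take $\Delta_0=(d^{3k}/T)^{1/(2k+2)}$. Here and below, if the chosen $\Delta_0$ exceeds $1/2$, the stated bound follows from $\mathrm{Reg}_T\le2T$.

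Plausibility is the condition $9H_a\succeq\nu(v)\nu(v)^\top$, which reduces to univariate polynomial conditions of degree at most $2k$. All other steps are matrix operations in dimension $D$. ∎

## D Proof of Theorem 6

Here $k=1$ and $\nu(v)=(1,v)^\top$. For $H=H_a$, put $c_a=H_{12}/H_{11}$ and $w=(H_{22}-H_{12}^2/H_{11})^{1/2}$. Taking $p(v)=v-c_a$ shows that every plausible value is within $3w$ of $c_a$. Taking $p=1$ shows that $H_{11}\ge1/9$ whenever a plausible value exists.

Let $n_0=O(d\log(d/\Delta))$ be the least positive integer with

$$
n_0\gamma^2/4>(d+1)\log(1+500n_0\Gamma^2/\Delta^2).
$$

Set $n=8n_0$ and $\rho=1/(12\sqrt n)$. Modify Algorithm 2 as follows. Given an answer $y$, let $G=\tau+\Delta-y$. Reweight if $w\ge G/12$, and otherwise leave $A$ unchanged. End the run after at most $n$ queries.

**The number of updates.** At an update, $w\ge\Delta/12$ and $|c_a|\le1+3w$. Therefore

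$$
\operatorname{Tr}H^{-1}=\frac1{H_{11}}+\frac{1+c_a^2}{w^2}\le27+\frac3{w^2}\le\frac{500}{\Delta^2}.
$$

The determinant argument of Appendix C.2 shows that there are fewer than $n_0$ updates.

**The failure probability.** Define $X$ as in Appendix C.3, and suppose that $v=a^\top\theta^\star$ is plausible. If an update is skipped, then $v\ge v_+-6w>y+G/2$. So every accurate answer on a clean action causes an update. For such an answer,

$$
\|\nu(v)-\nu(y)\|_{H^{-1}}^2=(v-y)^2/w^2\le144\rho^2=1/n .
$$

Thus (7) and (8) hold when $H$ is invertible. When $H$ is singular there is no update, and $X'\le X$. As before, $X$ exceeds $9$ with probability at most $2/9$.

If $X$ does not exceed $9$, a run can fail only by reaching $n$ queries. In such a run every clean query causes an update, so fewer than $n/8$ queries are clean. By Hoeffding's inequality this has probability at most $e^{-2n(3/8)^2}<1/4$.

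The procedure is therefore an $(n,\rho)$-search. Theorem 3 with $\Delta_0=d/\sqrt T$ completes the proof. ∎

## E Proof of Theorem 7

### E.1 A rank inequality

**Lemma 9.** *Let $F$ be a zero–one matrix and let $M$ have rank at most $R\ge1$. If all entries of $F-M$ have absolute value at most $\beta<1/(4R^2)$, then $\operatorname{rank}F<2R$.*

*Proof.* In any $2R\times2R$ submatrix of $F$, the largest $R$ singular values are at most $2R$, and the others are at most $2R\beta$. Its determinant is an integer of absolute value at most $(4R^2\beta)^R<1$, so it is zero. ∎

**Lemma 10.** *For every integer $\ell\ge1$ there is a constant $C_\ell$ with the following property. Put*

$$
N_0=(2d+6)^{96\ell},\qquad\Lambda=C_\ell N_0^2,\qquad z=\Lambda^{-3}.
$$

*Let $X$ be an $N\times N$ matrix of rank at most $d+1$ with nonpositive diagonal. Suppose each column has at most $\ell$ positive centers, and each off-diagonal entry is within $zv$ of some center $v$ of its column. Then $N\le N_0$.*

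*Proof.* Subtract from each column, and from its centers, the diagonal entry of that column. The centers can only grow, so the approximation hypothesis is preserved. Now the diagonal is zero and the rank is at most $d+2$. Assign each off-diagonal entry to a center as in the hypothesis. Below, $O_\ell$ hides constants that depend on $\ell$ but not on $\Lambda$.

**Step 1: a removal schedule.** Fix a column. We remove its centers in rounds. At the start of a round, rescale so that the largest remaining center is $1$. The *index* of the round is the least positive integer $j$ such that at most $j$ remaining centers exceed $\Lambda^{-3/j}$. Call those centers *nodes*, and put $b=\Lambda^{-1/j}$. The index is at most the number of remaining centers.

Split $(0,b)$ into $\ell+1$ equal open intervals, and choose one that contains no center. Remove all centers to its right. These include the largest center. They are all nodes, because $b/(\ell+1)>b^3$ when $C_\ell$ is large. All surviving centers are smaller than $b$.

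**Step 2: the indices sum to at most $48\ell$.** Let $j$ be the current index, with $j=0$ at the end, and let $\kappa$ count the centers removed so far.

If $j\ge2$, minimality gives at least $j$ centers above $\Lambda^{-3/(j-1)}$. If the round removes $i<j$ centers, at least $j-i$ of these survive, and rescaling only increases them. The next index is then at least $j-i$. This bound is trivial if $i\ge j$, which includes the case $j=1$. Hence $j+\kappa$ never decreases.

Group the rounds into consecutive windows. A window that begins with index $j$ ends after 12 rounds, or when no center remains, or just before a round of index greater than $2j$, whichever comes first. Its indices sum to at most $24j$.

At the start of the window, at least $j$ centers exceed $\Lambda^{-6/j}$. Each round in the window shrinks the largest remaining center by a factor of at least $\Lambda^{1/(2j)}$. So either the window removes those $j$ centers, or the index increases by more than $j$. In both cases the potential $(j+\kappa)+\kappa$ increases by at least the starting index. This potential lies in $[0,2\ell]$, which proves the bound.

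**Step 3: a polynomial for one round.** Let $B(x)=x^j\prod_v(x-v)$, where $v$ ranges over the nodes that survive the round. Let $L$ be the polynomial of least degree that interpolates $1/B$ at the removed centers, and put $\Pi=BL$. Then $\deg\Pi\le2j$. Moreover, $\Pi$ equals $1$ at the removed centers and $0$ at the surviving nodes and at zero.

All roots of $B$ are at distance at least $b/(\ell+1)$ from the interval spanned by the removed centers. For $i\le\ell$, the $i$th derivative of $1/B$ on that interval is therefore $O_\ell(b^{-\deg B-i})$. By Newton's interpolation formula, the coefficients of $L$ and $\Pi$ are $O_\ell(b^{-2j})=O_\ell(\Lambda^2)$.

If a rescaled entry $x$ is assigned to a node $v$, then $|\Pi(x)-\Pi(v)|=O_\ell(\Lambda^2z)$. If it is assigned to another remaining center, then $0\le x\le2b^3$. Since $x^j$ divides $\Pi$, in that case $|\Pi(x)|=O_\ell(\Lambda^2b^{3j})$. Both errors are $O_\ell(1/\Lambda)$.

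**Step 4: rounding.** By Step 2, there are at most $2^{48\ell}$ possible sequences of indices. Pass to a principal submatrix of size at least $N/2^{48\ell}$ whose columns share one sequence $j_1,j_2,\dots$, keeping the same centers.

Let $F_t$ be the zero–one matrix with ones on the diagonal and at the entries whose center survives $t$ rounds. Then $F_0$ has rank one, and after at most $\ell$ rounds $F_t$ is the identity.

Apply each column's polynomial $1-\Pi$ from round $t$ to the rescaled entries of that column. Rank is submultiplicative under entrywise products, so the resulting matrix has rank at most $\sum_{i\le2j_t}(d+2)^i\le(d+3)^{2j_t}$. By Step 3, its entrywise product with $F_{t-1}$ is within $O_\ell(1/\Lambda)$ of $F_t$ in every entry.

Choose $C_\ell$ so that this error is below $1/(4N_0^2)$. Lemma 9 and induction give

$$
\operatorname{rank}F_t\le2^t(d+3)^{2(j_1+\dots+j_t)} .
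$$

All ranks involved are at most $N_0$, so the lemma applies at each step. We conclude that $N\le2^{49\ell}(d+3)^{96\ell}\le N_0$. ∎

### E.2 The search

Take $N_0$ and $z$ from Lemma 10 with $\ell=\lceil9/\alpha\rceil$, and put $\rho=z/16$. Let $\Theta$ be a $\rho\Delta$-net of the ball of radius $\sqrt d$, with $\log|\Theta|\le d\log(3\sqrt d/(\rho\Delta))$.

Define the *depth* $x(\theta,a)=\tau+\Delta/2-a^\top\theta$. Divide the positive depths into *cells* $[e^{iz/2},e^{(i+1)z/2})$, $i\in\mathbb Z$. Given a distribution $\pi$ on $\Theta$ and an action $a$, let $\pi_i$ be the probability that $x(\theta,a)$ lies in cell $i$. Call $\ell$ cells of largest probability *heavy*, and let $m$ be the smallest of their probabilities. Let $\pi_{\rm out}(a)$ be the probability of lying outside the heavy cells, including at nonpositive depths.

The *stake* of $\theta$ is $s(\theta)=m/\pi_i$ if its depth lies in heavy cell $i$, and $1$ otherwise. Under $\pi$, each cell carries stake at most $m$, and the total stake is $\ell m+\pi_{\rm out}(a)$.

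> **Algorithm 3: Weighted search.** Give every $\theta\in\Theta$ weight $1$, and repeat:
> 1. Delete every $\theta$ for which no fresh action has nonpositive depth. End if the total weight is below $1/2$.
> 2. Let $\pi$ be the normalized weights. Query a fresh action maximizing $\pi_{\rm out}(a)$.
> 3. Given a numerical answer $y$, call $\theta$ *matched* if $x(\theta,a)$ lies in the cell of $\tau+\Delta/2-y$ or in an adjacent cell. Multiply its weight by $1+s(\theta)$ if it is matched, and by $1-\alpha s(\theta)/2$ otherwise.

**The number of queries.** Let $N=N_0+1$. We claim that the queried action has $\pi_{\rm out}(a)\ge N^{-2}$. Suppose not. Draw $\theta_1,\dots,\theta_N$ independently from $\pi$, and let $a_j$ be a fresh action, determined by $\theta_j$, with $x(\theta_j,a_j)\le0$. By a union bound, with positive probability $x(\theta_i,a_j)$ lies in a heavy cell of $a_j$ for all $i\ne j$. The matrix of these depths has rank at most $d+1$. It contradicts Lemma 10, with the left endpoints of the heavy cells as centers.

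At most three cells are matched. Since $\ell\ge9/\alpha$, an update multiplies the total weight by at most

$$
1+3m\Big(1+\frac\alpha2\Big)-\frac\alpha2\big(\ell m+\pi_{\rm out}(a)\big)\le1-\frac{\alpha}{2N^2}.
$$

The run therefore ends within $n=O(N^2\log|\Theta|)$ queries.

**The failure probability.** Let $\theta^\circ$ be the net point nearest to $\theta^\star$. Consider an accurate answer on a clean action, and put $x_y=\tau+\Delta/2-y\ge\Delta/2$. Then

$$
|x(\theta^\circ,a)-x_y|\le\rho(\tau+\Delta-y)+\rho\Delta\le4\rho x_y=zx_y/4 .
$$

The logarithms of the two depths differ by at most $z/2$, so $\theta^\circ$ is matched.

Let $Y$ be the reciprocal weight of $\theta^\circ$, set to zero after a STOP, an inaccurate answer, or its deletion. For $s\in[0,1]$,

$$
\frac{\alpha}{1+s}+\frac{1-\alpha}{1-\alpha s/2}\le\alpha\Big(1-\frac s2\Big)+(1-\alpha)+\frac{\alpha s}2=1 .
$$

So $Y$ is a nonnegative supermartingale starting at $1$. In a failed run, some action stays fresh with $x(\theta^\circ,a)\le-\Delta/2+\rho\Delta<0$. Then $\theta^\circ$ is never deleted, and it ends with weight below $1/2$. By Markov's inequality, this has probability at most $1/2$.

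Algorithm 3 is thus an $(n,\rho)$-search with $n=\widetilde O(dN_0^2)$ and $1/\rho=O(N_0^6)$ for all $\Delta\ge1/T$. Theorem 3 with $\Delta_0=N_0^7\sqrt{d/T}$ gives regret $\widetilde O(N_0^7\sqrt{dT})$, which proves Theorem 7. ∎

## F Proofs of the Lower Bounds

In each proof we draw the instance at random and bound the average regret.

### F.1 Proof of Proposition 1

For each $i\in[d]$, take $K/d$ distinct actions $\lambda e_i$ with $\lambda\in[1/2,1]$. Choose one of the $K$ actions uniformly, and let $\theta^\star$ be the basis vector in its direction. Make all other actions in that direction outliers with reward zero.

Only the chosen action has a nonzero reward, and that reward is at least $1/2$. With probability at least $1/2$, the learner misses it during the first $\min\{T,\lfloor K/2\rfloor\}$ rounds. ∎

### F.2 Proof of Theorem 5

The actions are $\mathbf 1_S/k$ for the $k$-element sets $S\subseteq[d]$. Let $\theta^\star=\mathbf 1_{S^\star}$ for a uniformly random $S^\star$. For $S\ne S^\star$, the linear value $|S\cap S^\star|/k$ lies in $V=\{0,1/k,\dots,(k-1)/k\}$.

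The uniform distribution on $V$ puts mass $1/k\ge\alpha$ on this value. We can therefore draw the values $g(S)$ independently so that each $f(S)$ is uniform on $V$. Set $g(S^\star)=0$.

Condition on $S^\star$ being clean, which has probability $\alpha$. Until the learner plays $S^\star$, distinct actions return independent uniform values from $V$, whatever $S^\star$ is. With probability at least $1/2$, it misses $S^\star$ during the first $\min\{T,\lfloor\frac12\binom dk\rfloor\}$ rounds. Each of those rounds costs at least $1/k$. ∎

### F.3 Proof of Theorem 8

**The instance.** Put

$$
h=\lfloor d/2\rfloor,\qquad m=\binom h{k-1},\qquad\kappa=\alpha/128,\qquad\Delta=\kappa h\sqrt{m/T}.
$$

Since $h^2m\le d^{k+1}$ and $T\ge d^{3k+3}$, we have $\Delta\le\kappa\le1/(128k)$ and $T\Delta^3\le\kappa^3$.

Let $\Xi$ be a finite $1/2$-net of the unit sphere in $\mathbb R^h$. The actions are $(\mathbf 1_S/(2k),\,\xi/2)$, where $S\subseteq[h]$ has $k-1$ elements and $\xi\in\Xi$. Pad with a zero coordinate if $d$ is odd. Call $S$ the *group* of the action. Draw a uniform group $S^\star$ and independent vectors $w_S\sim N(0,I/h)$. Write $w=w_{S^\star}$ and set $\theta^\star=(\mathbf 1_{S^\star},2\Delta w)$.

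Give every action an independent uniform *level* $j\in\{0,\dots,k-1\}$. If $j=|S\cap S^\star|$, label it clean with probability $k\alpha$. In all other cases it is an outlier. Its mean reward is

$$
f=\frac j{2k}+\Delta\cdot\begin{cases}\min\{\xi^\top w_S,\,1/2\}&\text{if }j=k-1\text{ and }S\ne S^\star,\\ \xi^\top w&\text{otherwise}.\end{cases}
$$

Given $S^\star$ and the vectors $w_S$, actions are independently clean with probability $\alpha$, and clean actions have their linear value. This is a mixture of instances from Section 2: draw $g(a)$ from the law of $f(a)$ given that $a$ is an outlier. The boundedness conditions hold whenever all $\|w_S\|\le2$.

**Regret without a hit.** A pull is *low* if $j<k-1$. It is a *hit* if $j=k-1$, $S=S^\star$ and $\xi^\top w>1/2$.

Let $E$ be the event that all $\|w_S\|\le2$, that $\|w\|\ge3/4$, and that the action in group $S^\star$ maximizing $\xi^\top w$ is clean. For large $d$, $\Pr(E)\ge\alpha/2$. On $E$, the maximum of $\xi^\top w$ over $\Xi$ is at least $\frac78\|w\|\ge\frac58$. Every pull other than a hit then costs at least $\Delta/8$, and every low pull costs at least $1/(4k)$.

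Let $M=\lceil T\Delta\rceil$, which is at most $2T\Delta$ for large $d$. Stop the interaction when the learner selects its first hit or its $(M+1)$th low pull, before it sees the reward. We show below that it stops at a hit with probability at most $\alpha/4$. Then, with probability at least $\alpha/4$, the event $E$ holds and the regret is at least $T\Delta/(8k)$. Since regret is nonnegative, some valid instance has expected regret at least

$$
\frac{\alpha T\Delta}{32k}=\Omega\big(d^{(k+1)/2}\sqrt T\big).
$$

**A null environment.** Keep the same hidden variables, but change the means. Low actions have mean $j/(2k)$. Actions at level $k-1$ have mean $(k-1)/(2k)+\Delta\min\{\xi^\top w_S,1/2\}$ in every group, including $S^\star$.

Before the stopping time, the two environments differ only on at most $M$ low pulls. The KL divergence between their joint laws of hidden variables and stopped history is at most

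$$
\tfrac12M\Delta^2\,\mathbb E\|w\|^2\le T\Delta^3\le\kappa^3 .
$$

By Pinsker's inequality, the total variation distance is at most $\alpha/8$. It remains to show that a hit has probability at most $\alpha/8$ in the null environment.

**Hits are unlikely.** In the null environment, $S^\star$ is independent of the whole interaction. With probability at least $1-\alpha/32$, group $S^\star$ therefore receives at most $n_1=32T/(\alpha m)$ pulls.

Condition on $S^\star$, the levels, and the vectors $w_S$ for $S\ne S^\star$. Only pulls at level $k-1$ in group $S^\star$ carry information about $w$. Until the first hit, the $i$th such pull returns a known constant plus $\Delta\xi_i^\top w$ plus Gaussian noise. We may thus bound the probability of a first hit in the untruncated Gaussian model.

In that model the posterior of $w$ is $N(\mu_i,\Sigma_i)$ with $\Sigma_i\preceq I/h$. The means form a martingale starting at zero, and

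$$
\mathbb E\|\mu_i-\mu_{i-1}\|^2\le\Delta^2\,\mathbb E\|\Sigma_{i-1}\xi_i\|^2\le\Delta^2/h^2 .
$$

By Doob's inequality, $\max_{i\le n_1}\|\mu_i\|\ge1/4$ with probability at most $16n_1\Delta^2/h^2=\alpha/32$. For each $i$, the Gaussian tail bound gives

$$
\Pr\big(\xi_i^\top(w-\mu_{i-1})\ge1/4\big)\le e^{-h/32}.
$$

A hit among the first $n_1$ such pulls requires one of these events. The probability of a hit is therefore at most $\alpha/16+Te^{-h/32}$. This is at most $\alpha/8$ when $T\le e^{d/100}$ and $d$ is large. ∎
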